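\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{corollary}{\underline{Corollary}}[section]
\newtheorem{lemma}{\underline{Lemma}}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Bandwidth Limits of Over-the-Air Model Aggregation with Nonlinear Compression and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air federated learning (AirFL) saves bandwidth by letting each device sparsify and clip its update before projecting it onto $M<d$ channel uses. We ask how small $M$ can be when the encoders and the decoder are arbitrary. There are $R$ devices holding worst-case vectors in the unit ball of $\R^d$, and the server needs their mean to root-mean-square error $\epsilon\le1/10$. The uplink is a Gaussian multiple access channel with signal-to-noise ratio (SNR) $\rho$ per device, the downlink is ideal, and randomness is shared. Call $s=R\rho$ the total SNR and $S=R^2\rho$ the coherent SNR.

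First, if $R\ge\epsilon^{-2}$, every scheme without feedback needs $M\ge d\log(1/(9\epsilon))/\log(\sqrt{1+s}/\epsilon)$. At fixed $s$, no such scheme can therefore turn a growing coherent gain into a growing bandwidth saving. Second, feedback can. For fixed $\epsilon$ and $S\ge3$, a protocol with $r$ phases uses $O(rd/\Lambda^{1-1/r})$ channel uses, where $\Lambda=\min\{d,\log S\}$. With enough phases, this is within a factor $O(\log\log S)$ of the limit for fully cooperating devices. Third, we prove a converse for every number of phases. For fixed $s$ and $\epsilon$, and in the many-device regime $S\ge e^d$, the optimal bandwidth is $\Theta(rd^{1/r})$ for $1\le r\le\log d$, and $\Theta(\log d)$ with unrestricted feedback.
\end{abstract}

\section{Introduction}

In federated learning, a server repeatedly averages model updates computed by many devices \cite{mcmahan}. On a wireless uplink the channel can perform the addition \cite{nazer}, at a cost of one channel use per model parameter. For large models this is still too much. Amiri and G\"und\"uz \cite{amiri} therefore proposed to sparsify each update, project it onto fewer dimensions, and recover the sum by compressed sensing.

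Wen, Xing and Simeone \cite{wen} combined this design with power control via norm clipping. Their convergence bound for the resulting protocol, AirFL-Clip-Comp, takes the recovery error as an input, and they use it to predict the bandwidth needed for a given loss. Behind this prediction lies a question that does not depend on the protocol: how much bandwidth is needed to average clipped updates over the air?

Two SNRs compete for the answer. Independent signals add in power, which gives $s=R\rho$. Identical signals add in amplitude, which gives $S=R^2\rho$. Uncompressed analog transmission has mean squared error $1/S$, and so it enjoys the coherent gain in full. The cut-set bound leaves room for a nonlinear scheme that spends this gain on a compression ratio of order $\log S$.

Earlier limits do not decide whether such a scheme exists. For stochastic convex optimization, references \cite{jmt,jha} show that digital schemes outperform linear ones at high SNR. The converse in \cite{jha} involves $\log(1+s)$, but it decays as $R^{-1/2}$ at fixed $s$. Reference \cite{lee} treats parametric estimation from independent samples. In the related statistical query model, the mean estimator of \cite{fgv} uses $O(d)$ queries.

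This paper contains three results, all for worst-case clipped updates on a Gaussian channel.
\begin{itemize}
\item We prove a converse for all schemes without feedback, valid for $R\ge\epsilon^{-2}$, in which $S$ does not appear. It is tight up to an absolute constant when $\epsilon\le1/10$, $s\ge1$ and $C\epsilon^{-2}\le R\le d$. At fixed $s$, any fixed ratio $M/d<1$ leaves an aggregation error that no number of devices can remove.
\item We show that a single round of feedback removes this obstruction. At fixed $s$ and $\epsilon$, and for $d\ge\log S$, it reduces the bandwidth by a factor of order at least $\sqrt{\log R}$. More rounds give $\log R/\log\log R$. By contrast, feedback at most doubles the sum capacity of the channel \cite{thomas}.
\item We prove a converse for $r$ phases that holds for every $R$. At fixed $s$ and $\epsilon$, it determines the whole trade-off between feedback and bandwidth, up to constants, once $S\ge e^d$.
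\end{itemize}

The closest techniques come from sparse recovery. Our protocol combines precision sampling \cite{ako,jst} with the adaptive search of Indyk, Price and Woodruff \cite{ipw}. Our first converse uses geometrically weighted points, as does \cite{dipw}, and an entropy identity familiar from self-similar measures \cite{fenghu}. Price and Woodruff \cite{pw} proved a round--measurement trade-off for $\ell_2/\ell_2$ recovery by hiding a spike in Gaussian noise, and we follow their idea of bounding the growth of information per round. Their instance cannot be used here. The vector measured by the channel is a histogram of the devices' inputs, whereas their noise is signed and has $\ell_1$ norm far above that of the spike. We replace it by a positive stable law, which calls for a different argument. Adaptivity gaps for $\ell_1$-bounded vectors are also studied in \cite{knw}.

Sec.~II sets up the model and Sec.~III describes the protocols. Sec.~IV states the results, Sec.~V discusses their consequences and scope, and Sec.~VI concludes. Full proofs are in the appendices. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $\B^d$ is the unit ball, and $c,C$ are positive absolute constants that may change from line to line.

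\section{System Model}

\subsection{Learning Protocol}
The devices minimize $f=\frac1R\sum_{i=1}^Rf_i$ over $\theta\in\R^d$. In each global iteration, device $i$ computes an update and clips it. After division by the clipping level, the update is a vector $x_i\in\B^d$. The server needs
\[
\bar x=\frac1R\sum_{i=1}^Rx_i .
\]
We make no statistical assumption on the $x_i$.

\subsection{Communication Model}
An aggregation protocol has $r$ \emph{phases} of fixed lengths $M_1,\dots,M_r\ge1$, and its bandwidth is $M=\sum_tM_t$. In phase $t$ the server receives
\begin{equation}\label{eq:channel}
Y_t=\sum_{i=1}^R\phi_{i,t}(x_i;Y_1,\dots,Y_{t-1},\omega)+Z_t,\qquad Z_t\sim\mathcal N(0,I_{M_t}).
\end{equation}
The noise vectors and the shared random seed $\omega$ are independent of each other and of the inputs. Private randomness can be included in $\omega$. The encoders $\phi_{i,t}$ are arbitrary Borel maps and may differ across devices. Past outputs reach the devices over an ideal downlink, which AirFL already assumes for broadcasting the model.

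As in \cite{wen}, the power constraint is instantaneous. For every device and all values of the arguments,
\begin{equation}\label{eq:power}
\sum_{t=1}^r\|\phi_{i,t}\|^2\le M\rho .
\end{equation}
We write $s=R\rho$ and $S=R^2\rho$.

The server outputs $\hat x=\hat x(Y_1,\dots,Y_r,\omega)$. The protocol has \emph{error at most $\epsilon$} if $\E\|\hat x-\bar x\|^2\le\epsilon^2$ for all inputs. Let $M_r^*$ be the least bandwidth of such a protocol with at most $r$ phases, and let $M_\infty^*=\min_rM_r^*$. Sparsification, clipping and projection, followed by any recovery algorithm, form a protocol with $r=1$.

\section{AirFL with Compression via Feedback}

\subsection{Uncompressed Transmission and Preprocessing}\label{sec:pre}
If device $i$ sends $\sqrt{d\rho}\,x_i$ and the server rescales the output, then $M=d$ and the mean squared error is $1/S$.

The compressed schemes use Kashin's representation, as in \cite{fgv}. There is an absolute constant $K\ge1$ such that, for every $d$, some matrix $U\in\R^{d\times2d}$ satisfies $\|U\|_2\le K/\sqrt{2d}$ and $\B^d\subseteq U[-1,1]^{2d}$ \cite{lv}. Device $i$ writes $x_i=Uz_i$ with $z_i\in[-1,1]^{2d}$. It then suffices to estimate every coordinate of $\bar z=\frac1R\sum_iz_i$ with mean squared error at most $(\epsilon/K)^2$.

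\subsection{Over-the-Air Sampling}\label{sec:sampling}
Split the $2d$ coordinates into blocks of length $p$, padding with zeros, and consider one block. Let $\mu_i$ be the product distribution on $\{\pm1\}^p$ whose mean is that block of $z_i$. The mean of $\mu=\frac1R\sum_i\mu_i$ is the desired block of $\bar z$. The server will obtain approximate samples from $\mu$, each using far fewer than $p$ channel uses when $p$ is large and $r\ge2$.

Let $N=2^p$. For each index $n\in\{0,1\}^p$, the seed supplies a pattern $u_n\in\{\pm1\}^p$, a number $\tau_n\in(0,1)$ and a sign $\sigma_n$, all uniform and independent. Define the weight
\[
a_n=\mu(u_n)/\tau_n .
\]
Conditional on $a_n$ exceeding a threshold $A\ge2$, the pattern $u_n$ has law $\mu$. The server therefore looks for an index of large weight. It learns this index one segment at a time. Each decoded segment removes most of the competing indices, so the next segment can be sent with a denser constellation.

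Specifically, put $m=\max\{2,\lceil p^{1/r}\rceil\}$ and $q_t=m^{t-1}$. Cut the $p$ bits of an index into consecutive segments of lengths $4m,4m^2,\dots$, the last one possibly shorter. There are at most $r$ segments. A maximal $\delta$-separated subset of $\B^k$ has at least $\delta^{-k}$ points. Hence the possible values of segment $t$ can be mapped to $2^{-q_t}$-separated points of $\B^{4m}$. Let $c_t(n)$ be the point assigned to segment $t$ of $n$.

\begin{algorithm}[t]
\caption{One sampling trial for one block}\label{alg}
If $\min_n\tau_n<1/(NA^2)$, all devices stay silent and the output is $\hat z=0$\;
Set $\mathcal A=\{0,1\}^p$\;
\For{each segment $t=1,2,\dots$}{
\emph{On device $i$:} send the $1+4m$ symbols
$\dfrac{\sqrt\rho}{N^2A^2}\displaystyle\sum_{n\in\mathcal A}\sigma_n\frac{\mu_i(u_n)}{\tau_n}\,(1,c_t(n))$\;
\emph{On the server:} multiply the output by $N^2A^2/\sqrt S$ to obtain $(y_t,y_t')\in\R\times\R^{4m}$\;
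Broadcast the segment value whose point is nearest to $y_t'/y_t$\;
Keep in $\mathcal A$ only the indices with this segment value\;
}
With $\hat n$ the remaining index, output $\hat z=A\,u_{\hat n}\mathbf 1\{|y_1|>A\}$\;
\end{algorithm}

Algorithm~\ref{alg} gives one trial. The full protocol runs $J$ independent trials per block, all in parallel, and averages their outputs. All devices use the same encoder. Every symbol has magnitude at most $\sqrt\rho$, so \eqref{eq:power} holds.

\section{Main Results}

\subsection{Aggregation without Feedback}

\begin{theorem}[One phase]\label{thm:one}
If $0<\epsilon<1$ and $R\ge\epsilon^{-2}$, then
\begin{equation}\label{eq:one}
M_1^*\ \ge\ d\,\frac{\log(1/(9\epsilon))}{\log(\sqrt{1+s}/\epsilon)} .
\end{equation}
If $\epsilon\le1/10$, $s\ge1$ and $C\epsilon^{-2}\le R\le d$, then
\begin{equation}\label{eq:oneup}
M_1^*\ \le\ C\left(1+d\,\frac{\log(1/\epsilon)}{\log(\sqrt{1+s}/\epsilon)}\right).
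\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:one}.
\end{IEEEproof}

To interpret \eqref{eq:one}, suppose that $M\le\delta d$ with $\delta<1$, and let
\begin{equation}\label{eq:floor}
\epsilon_0=\big(9(1+s)^{\delta/2}\big)^{-1/(1-\delta)} .
\end{equation}
Applying \eqref{eq:one} with $\max\{\epsilon,R^{-1/2}\}$ in place of $\epsilon$ shows that every one-phase protocol has error at least $\epsilon_0$ whenever $R>\epsilon_0^{-2}$. At $M=d$, on the other hand, the error $(Rs)^{-1/2}$ is achievable. So, for fixed $s$ and $R\to\infty$, vanishing error without feedback is possible exactly when $M\ge d$.

\subsection{Aggregation with Feedback}

\begin{theorem}[Achievability]\label{thm:up}
Let $0<\epsilon\le1/10$, $S\ge3$ and $\Lambda=\min\{d,\log S\}$. For every $r\ge1$,
\begin{equation}\label{eq:up}
M_r^*\ \le\ C\epsilon^{-5}\,\frac{r\,d}{\Lambda^{1-1/r}} .
\end{equation}
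Moreover,
\begin{equation}\label{eq:inf}
\frac{2d\log(1/(3\epsilon))}{\log(1+S)}\ \le\ M_\infty^*\ \le\ C\epsilon^{-5}\,\frac{d\log(2\Lambda)}{\Lambda}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:up}.
\end{IEEEproof}

The left side of \eqref{eq:inf} is the standard cut-set bound, which holds even if all devices know each other's inputs. By \eqref{eq:up}, two phases already give vanishing error at any fixed $s$ and any fixed ratio $M/d>0$ as $R,d\to\infty$.

Counting bits suggests that one channel use should suffice when $S$ is large enough. The next theorem shows that, at fixed $s$, the bandwidth must grow with $d$ for any amount of feedback.

\begin{theorem}[Converse for $r$ phases]\label{thm:low}
Let $\X\subseteq\B^d$ consist of $N\ge2$ points at pairwise distances at least $1/2$. For every $R$, a protocol with exactly $r$ phases and error at most $1/10$ on inputs from $\X$ satisfies
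\begin{equation}\label{eq:low}
M\ \ge\ c\,r\left(\frac{\log N}{\log(2+s)}\right)^{1/r}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:low}.
\end{IEEEproof}

\begin{corollary}[Many-device limit]\label{cor:limit}
Fix $s>0$ and $0<\epsilon\le1/10$. If $d\ge3$ and $S\ge e^d$, then
\[
M_r^*=\Theta\big(r\,d^{1/r}\big)\quad(1\le r\le\log d),\qquad M_\infty^*=\Theta(\log d),
\]
with constants that depend only on $s$ and $\epsilon$.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:up} applies with $\Lambda=d$, and Theorem~\ref{thm:low} applies with $N\ge2^d$. The function $r\mapsto rd^{1/r}$ decreases until $r=\log d$, where it attains its minimum $e\log d$.
\end{IEEEproof}

\section{Discussions}

\subsection{Consequences for Training}
Suppose that $f$ is $L$-smooth with infimum $f^*>-\infty$, and that $\|\nabla f_i\|\le G$ everywhere. In iteration $j$, aggregate $x_i=\nabla f_i(\theta^{(j)})/G$ and set $\theta^{(j+1)}=\theta^{(j)}-G\hat x/L$. Smoothness gives
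\[
f(\theta^{(j+1)})\le f(\theta^{(j)})-\frac{1}{2L}\|\nabla f(\theta^{(j)})\|^2+\frac{G^2}{2L}\|\hat x-\bar x\|^2 .
\]
With the bandwidth \eqref{eq:up} per iteration, we obtain
\begin{equation}\label{eq:train}
\frac1T\sum_{j=0}^{T-1}\E\|\nabla f(\theta^{(j)})\|^2\le\frac{2L(f(\theta^{(0)})-f^*)}{T}+\epsilon^2G^2 .
\end{equation}
This bound can be evaluated offline and needs no prior for the updates. For fixed $L$, $G$, initial gap, $s$ and target accuracy, the whole run takes $o(d)$ channel uses as $R,d\to\infty$.

Local error memory cannot replace feedback. Take the losses $-\ip{x_i}{\theta}$, with a regularizer $\|\theta\|^2/2$ applied at the server, so that the global gradient is $\theta-\bar x$. With preset step sizes, every local model difference is a known multiple of $x_i$. Suppose that transmissions depend only on a device's own past and present model differences and on random seeds, as in AirFL-Clip-Comp. The entire run is then a one-phase protocol. For $R\ge\epsilon^{-2}$, inequality \eqref{eq:one} thus bounds the \emph{total} number of channel uses needed to reach a mean squared gradient norm of $\epsilon^2$.

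\subsection{Noiseless Measurements}
The same trade-off holds without a channel.

\begin{corollary}\label{cor:exact}
Consider randomized algorithms that make $M$ exact linear measurements of a probability distribution in $r$ adaptive batches of fixed positive sizes.
\begin{enumerate}
\item On $N\ge2$ points, finding with probability $1/2$ a point of mass at least $0.99$, whenever one exists, requires $M\ge cr(\log N)^{1/r}$.
\item On $\B^d$, the least $M$ that estimates the mean to root-mean-square error $1/10$ is $\Theta(rd^{1/r})$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For the lower bounds, follow Appendix~\ref{app:low} with $Y_t=\ip{\mu}{\Phi_t}$ and $\ell=1$, omitting Step~2 and the variables $e_t$. For the upper bound, every noiseless output of Algorithm~\ref{alg} is an expectation under the input distribution, and we may take $p=d$.
\end{IEEEproof}

Part 1 is an $\ell_1$ counterpart of the lower bound in \cite{pw}. It shows that order $\log\log N$ adaptive measurements are necessary even for nonnegative signals.

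\subsection{Scope}
The distinction between $s$ and $S$ matters when $\log R$ is much larger than $\log(2+s)$. This happens when many devices share a fixed total power budget, as in \cite{gastpar}. It also happens when each transmitter adds independent Gaussian distortion proportional to its nominal power, since the effective $s$ is then bounded. If instead $\rho\ge1$, then $S\le s^2$. In that case, at fixed $\epsilon$ and under the conditions of \eqref{eq:oneup}, feedback gains only a constant factor.

The results are scaling laws. The factor $\epsilon^{-5}$ has not been optimized, and we do not claim gains at practical network sizes. For $r\ge2$ and $d\gg\log S$, our upper and lower bounds do not match in general. With unrestricted feedback and fixed $\epsilon$, the gap is $O(\log\log S)$.

\section{Conclusions}
For worst-case clipped updates, fixed accuracy and sufficiently many devices, compression without feedback is limited by the total SNR, whatever nonlinearity the devices apply. With feedback it is governed by the coherent SNR, up to a doubly logarithmic factor. At fixed total SNR and in the many-device limit, $r\le\log d$ phases require $\Theta(rd^{1/r})$ channel uses. The exact trade-off for $d\gg\log S$, and its dependence on $\epsilon$, remain open.

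\appendices

\section{Proof of Theorem \ref{thm:one}}\label{app:one}

\begin{lemma}\label{lem:rd}
If $\xi$ is uniform on $\B^d$ and $\E\|\hat\xi-\xi\|^2\le\delta^2$, then $I(\xi;\hat\xi)\ge\frac d2\log\frac{2}{\pi e\delta^2}$.
\end{lemma}
\begin{IEEEproof}
The ball contains a cube of side $2/\sqrt d$, so $h(\xi)\ge\frac d2\log(4/d)$. Also $h(\xi\mid\hat\xi)\le h(\xi-\hat\xi)\le\frac d2\log(2\pi e\delta^2/d)$.
\end{IEEEproof}

\emph{Converse.} Let $\xi_0,\xi_1,\dots$ be independent and uniform on $\B^d$, and define the random distribution
\[
\mu=(1-\epsilon)\sum_{j\ge0}\epsilon^j\delta_{\xi_j}.
\]
Given these points, draw the inputs independently from $\mu$. The mean of $\mu$ is within $2\epsilon$ of $\xi_0$, and its mean squared distance from $\bar x$ is at most $1/R\le\epsilon^2$. Hence $\E\|\hat x-\xi_0\|^2\le16\epsilon^2$. Since $8\pi e<81$, Lemma~\ref{lem:rd} gives
\begin{equation}\label{eq:need}
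I(\xi_0;Y\mid\omega)\ge d\log(1/(9\epsilon)).
\end{equation}

Fix $\omega$, and put $\Phi=\sum_i\phi_i$ and $V=\int\Phi\,d\mu$. Then $V=(1-\epsilon)\Phi(\xi_0)+\epsilon V'$, where $V'$ has the law of $V$ and is independent of $\xi_0$. Let $W=V+\tau Z'$, with $\tau>0$ and $Z'$ an independent standard Gaussian vector. As $V$ is bounded, all entropies below are finite, and
\begin{align*}
I(\xi_0;W)&=h(V+\tau Z')-h(\epsilon V'+\tau Z')\\
&=h(V+\tau Z')-h\big(V'+(\tau/\epsilon)Z'\big)+M\log(1/\epsilon)\ \le\ M\log(1/\epsilon).
\end{align*}
The inequality holds because adding independent noise cannot decrease entropy.

Next let $D=\sum_i\phi_i(x_i)-V$. Given $\mu$, it is a sum of independent centered vectors, so $\E\|D\|^2\le RM\rho=Ms$. Since $Y-W=D-\tau Z'+Z$,
\[
I(\xi_0;Y\mid W)\le h(Y-W)-h(Z)\le\frac M2\log(1+s+\tau^2).
\]
Adding the two bounds and letting $\tau\to0$ gives $I(\xi_0;Y)\le M\log(\sqrt{1+s}/\epsilon)$ for every $\omega$. With \eqref{eq:need}, this proves \eqref{eq:one}.

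\emph{Achievability.} We add device subsampling to digit packing of the kind used in \cite{jha}. Let $p=\lfloor\log s/(C_1\log(1/\epsilon))\rfloor$ for a large constant $C_1$. If $p=0$, uncompressed transmission satisfies \eqref{eq:oneup}.

Otherwise, put $\epsilon'=\epsilon/K$ and $n=\lceil4/\epsilon'^2\rceil\le R$. Use one channel use for each of the $M=\lceil2d/p\rceil$ blocks of $p$ Kashin coefficients. Arrange the devices in a uniformly random order, and go through it cyclically, assigning $n$ consecutive devices to each block. An assigned device replaces each coefficient $z$ by an independent bit of mean $(1+z)/2$. It reads these bits as the digits of an integer in base $n+1$, and sends $8/\epsilon'$ times that integer.

The sum has no carries. By Chebyshev's inequality, rounding recovers all digit sums except with probability $\epsilon'^2/16$. A correct digit sum gives an estimate in $[-1,1]$ of the corresponding coordinate of $\bar z$, with mean squared error at most $1/n$. Restricting all estimates to $[-1,1]$, the overall mean squared error per coordinate is at most $1/n+\epsilon'^2/4\le\epsilon'^2$.

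Since $d\ge R$, a device serves at most $1+Mn/R\le M(p+n)/R$ blocks. Thus \eqref{eq:power} holds if $(p+n)(8/\epsilon')^2(n+1)^{2p}\le s$, which is true for large $C_1$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:up}}\label{app:up}

\begin{lemma}[One trial]\label{lem:trial}
If $A\ge2$ and $S\ge5N^6A^4$, each coordinate of the output of Algorithm~\ref{alg} has absolute bias at most $CA^{-1/3}$ and second moment at most $CA$.
\end{lemma}
\begin{IEEEproof}
Line 1 stops the trial with probability at most $A^{-2}$. This changes the bias by at most $1/A$ and cannot increase the second moment, so we analyze the trial without it.

For $y\ge1$ we have $\Pr(a_n>y,\,u_n=u)=\mu(u)/(Ny)$. Hence
\[
z^\circ=A\sum_nu_n\mathbf 1\{a_n>A\}
\]
is an unbiased estimate of the mean of $\mu$. We compare $\hat z$ with $z^\circ$.

Let $y_*=A^{2/3}$ and $\mathcal H=\{n:a_n>y_*\}$. For all $y>0$ we have $\Pr(a_n>y)\le1/(Ny)$, and therefore $\E[a_n^2\mid a_n\le y_*]\le4y_*/N$. The server observes
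\[
(y_t,y_t')=\sum_{n\in\mathcal A}\sigma_na_n(1,c_t(n))+\text{noise}.
\]
Since $1+4m\le5N$, the noise has second moment $(1+4m)N^4A^4/S\le1/N$.

\emph{Case $|\mathcal H|\ge2$.} Every coordinate of $\hat z-z^\circ$ has magnitude at most $2A|\mathcal H|$, and
\[
\E\big[|\mathcal H|\mathbf 1\{|\mathcal H|\ge2\}\big]\le\E\big[|\mathcal H|(|\mathcal H|-1)\big]\le y_*^{-2}=A^{-4/3}.
\]

\emph{Case $\mathcal H=\emptyset$.} Here $z^\circ=0$. By the independence of the signs, the conditional second moment of $y_1$ is at most $5y_*$. So $\hat z\ne0$ with probability at most $5y_*/A^2=5A^{-4/3}$.

\emph{Case $\mathcal H=\{n\}$.} Let $b_{t-1}$ be the total length of the first $t-1$ segments. Let $w_t$ be the noise in phase $t$ plus the contribution of the other indices that share their first $b_{t-1}$ bits with $n$. These vectors are independent of $a_n$, and conditionally on this case,
\[
\E\|w_t\|^2\le2\cdot N2^{-b_{t-1}}\cdot\frac{4y_*}{N}+\frac1N\le9y_*2^{-b_{t-1}} .
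\]
The density of $a_n$ on $(1,\infty)$ is $1/(Ny^2)$, and we sum over the $N$ choices of $n$. There are two ways in which $\hat z$ can differ from $z^\circ$.

First, exactly one of $|y_1|$ and $a_n$ may exceed $A$. This forces $|a_n-A|\le\|w_1\|$. Separating $a_n\ge A/2$ from $y_*<a_n<A/2$, the total probability is at most
\[
\frac{4}{A^2}\cdot2\sqrt{9y_*}+\frac1{y_*}\cdot\frac{9y_*}{(A/2)^2}\le CA^{-4/3}.
\]

Second, we may have $a_n>A$ and $\hat n\ne n$. Suppose that $a_n>A$, that the earlier segments are correct, and that $\|w_t\|\le A2^{-q_t}/8$. Then
\[
\|y_t'/y_t-c_t(n)\|\le\frac{2\|w_t\|}{A-\|w_t\|}<\frac{2^{-q_t}}2,
\]
so segment $t$ is also correct. We have $q_1=1$, and $b_{t-1}\ge4q_t$ for $t\ge2$. Hence the total probability of this second event is at most
\[
\frac1A\sum_t\frac{64\cdot4^{q_t}}{A^2}\,9y_*2^{-b_{t-1}}\le\frac{Cy_*}{A^3}.
\]

When $|\mathcal H|\le1$, the coordinates of $\hat z-z^\circ$ have magnitude at most $2A$. The three cases thus bound the bias by $CA\cdot A^{-4/3}$. They also give $\Pr(\hat z\ne0)\le1/A+CA^{-4/3}$, which bounds the second moment by $CA$.
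\end{IEEEproof}

The average of $J$ trials has mean squared error at most $C(A^{-2/3}+A/J)$ per coordinate. This is at most $(\epsilon/K)^2$ for suitable $A=\Theta(\epsilon^{-3})$ and $J=\Theta(\epsilon^{-5})$.

If $S\ge2^{12}(5A^4)^2$, take $p=\min\{d,\lfloor(\log_2S)/12\rfloor\}\ge c\Lambda$. Both $N^6$ and $5A^4$ are at most $\sqrt S$, so Lemma~\ref{lem:trial} applies. The bandwidth is at most
\[
J\,\lceil2d/p\rceil\,r(1+4m)\le C\epsilon^{-5}\,r\,d\,p^{1/r-1}.
\]
For smaller $S$ we have $\Lambda\le C\log(1/\epsilon)$, and $\lceil\epsilon^{-2}\rceil$ repetitions of uncompressed transmission satisfy \eqref{eq:up}. Taking $r=\lceil\log(2\Lambda)\rceil$ gives the upper bound in \eqref{eq:inf}.

For the lower bound, give all devices the same uniform point $\xi\in\B^d$, and let $Y=(Y_1,\dots,Y_r)$. Then $\E\|Y\|^2\le M(1+S)$, and the chain rule gives $h(Y\mid\xi,\omega)=\frac M2\log(2\pi e)$. So $I(\xi;Y\mid\omega)\le\frac M2\log(1+S)$, and Lemma~\ref{lem:rd} completes the proof. \hfill$\blacksquare$

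\section{Proof of Theorem \ref{thm:low}}\label{app:low}

The inputs will be drawn from the normalized sum of two independent random measures. Each of the two smooths the observations enough to hide the other.

For $\phi\in\R^\X$, write $[\phi]=\frac1N\sum_x\sqrt{|\phi(x)|}$. This functional is subadditive, and $[\alpha\phi]=\sqrt{|\alpha|}\,[\phi]$. Let $\nu_1,\nu_2\in\R^\X$ have independent entries distributed as $(N\Gamma)^{-2}$, where $\Gamma$ is standard Gaussian. The variable $\Gamma^{-2}$ has the L\'evy law. Its density is continuous on $\R$, and $\E e^{-z\Gamma^{-2}}=e^{-\sqrt{2z}}$ for $\operatorname{Re}z\ge0$. Consequently, $\nu_1+\nu_2$ has the law of $4\nu_1$, the variable $\ip{\nu_1}{|\phi|}$ has the law of $[\phi]^2\Gamma^{-2}$, and
\begin{equation}\label{eq:levy}
\Pr\big(|\ip{\nu_1}{\phi}|>u\big)\le\frac{[\phi]}{\sqrt u},\qquad\big|\E e^{\mathrm i\ip{\nu_1}{\phi}}\big|=e^{-[\phi]} .
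\end{equation}

Call $\psi_0,\dots,\psi_{n-1}$ \emph{normalized} if $[\psi_j]=1\le[\psi_j+\phi]$ for every $j$ and every $\phi$ in the span of $\psi_0,\dots,\psi_{j-1}$. Such a sequence is linearly independent.

\begin{lemma}[Adaptive density bound]\label{lem:density}
Fix $b\in\R^\X$ and $n<N$. Let $v_j=\ip{b+\nu_1}{\psi_j}$ for $0\le j<n$, where $\psi_j$ is a Borel function of $v_0,\dots,v_{j-1}$ and the sequence is always normalized. Then $(v_0,\dots,v_{n-1})$ has a density bounded by $(2n)!$.
\end{lemma}
\begin{IEEEproof}
First let the $\psi_j$ be fixed, and consider the set $\{\zeta\in\R^n:[\sum_j\zeta_j\psi_j]\le u\}$. If two of its points agree in all coordinates above $j$, normalization and subadditivity give $\sqrt{|\zeta_j-\zeta_j'|}\le2u$. By Fubini's theorem, the set has volume at most $(4u^2)^n$. Fourier inversion and \eqref{eq:levy} then bound the density by
\[
(2\pi)^{-n}\int_0^\infty e^{-u}(4u^2)^n\,du\le(2n)! .
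\]
One version of this density is obtained by integrating the continuous density of $\nu_1$ over the affine fibers of the measurement map, with the usual Jacobian factor. By Fatou's lemma this version is lower semicontinuous, so it obeys the bound at every point.

In the adaptive case, $\psi_j$ is constant on each fiber of $(v_0,\dots,v_{j-1})$. Apply Fubini's theorem one measurement at a time. The density at $v$ is the fiber integral just described, for the fixed sequence selected by $v$.
\end{IEEEproof}

For the first phase we need a sharper estimate.

\begin{lemma}[Typical density]\label{lem:typical}
Let $\eta=10^{-4}$, let $\Psi:\R^\X\to\R^n$ be linear and onto, and let $g$ be the density of $V=\Psi\nu_1$. There are $\lambda_0>0$ and $\lambda_1\le e^{Cn}\lambda_0$ such that $\Pr(g(V)\le\lambda_0)\le\eta$ and $\Pr(g(V)>2\lambda_1)\le2\eta$.
\end{lemma}
\begin{IEEEproof}
The function $P(\lambda)=\int\min\{g,\lambda\}$ is continuous and nondecreasing, with limits $0$ and $1$. Write $g=g_1+g_2$ with $g_1=\min\{g,\lambda\}$. The function $g*g-g_2*g_2=g_1*g+g_2*g_1$ is at most $\min\{g*g,2\lambda\}$, and its integral is $1-(1-P(\lambda))^2$. Stability gives $(g*g)(v)=4^{-n}g(v/4)$. Therefore
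\[
1-P(2\cdot4^n\lambda)\le(1-P(\lambda))^2 .
\]
Choose $\lambda_0$ with $P(\lambda_0)=\eta$, and set $\lambda_1=(2\cdot4^n)^{17}\lambda_0$. Then $1-P(\lambda_1)\le(1-\eta)^{2^{17}}\le\eta$. Finally, $\int_{g\le\lambda_0}g\le P(\lambda_0)$ and $\int_{g>2\lambda_1}g\le2(1-P(\lambda_1))$.
\end{IEEEproof}

We now prove the theorem. Put $\ell=\log(2+s)$ and $\eta=10^{-4}$. If $M\ge N-1$, then \eqref{eq:low} follows from $M\ge r$ and the inequality $rX^{1/r}\le r+X$ for $X\ge0$. So assume $M+1<N$.

\emph{Step 1: The protocol identifies a hidden point.} Let $\nu=\nu_1+\nu_2$ and $\mu=\nu/\ip{\nu}{1}$. Given $(\nu_1,\nu_2)$, draw the inputs $x=(x_1,\dots,x_R)$ independently from $\mu$. Let $\xi$ be the point at which $\nu_1$ is largest. It is uniform on $\X$.

For a given point, consider the event that its entry in $\nu_1$ is at least $100$ while the other $2N-1$ entries of $(\nu_1,\nu_2)$ sum to at most $1$. Its probability is at least
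\[
\Pr\big(|\Gamma|\le1/(10N)\big)\Pr(|\Gamma|\ge2)\ge0.003/N .
\]
These $N$ events are disjoint. On each of them $\mu(\xi)\ge0.99$, so $\E[\|\hat x-\xi\|\mid\nu_1,\nu_2]\le0.1+0.02$. By Markov's inequality, the point $\hat\xi\in\X$ nearest to $\hat x$ equals $\xi$ with conditional probability at least $1/2$. We may thus fix $\omega$ so that
\begin{equation}\label{eq:success}
\Pr(\hat\xi=\xi)\ge10\eta .
\end{equation}

\emph{Step 2: Separating the coherent signal.} Regard $\Phi_t=\sum_i\phi_{i,t}(\,\cdot\,;Y_1,\dots,Y_{t-1})$ as a map from $\X$ to $\R^{M_t}$. Define
\[
D_t=\sum_i\phi_{i,t}(x_i;Y_1,\dots,Y_{t-1})-\ip{\mu}{\Phi_t},\qquad e_t=Y_t-\ip{\mu}{\Phi_t}=D_t+Z_t .
\]
For fixed $\mu$, the vectors $e_1,\dots,e_t$ determine $Y_1,\dots,Y_t$ recursively, without reference to $x$.

Let $B_1=\sqrt{Ms/\eta}$, and let $B_t=B=C_2(2+s)M^2$ for $t\ge2$, where $C_2$ is a large constant. Let $\mathcal F_t$ be the event that $\|D_j\|\le B_j$ for all $j\le t$. Given $(\nu_1,\nu_2,x,e_1,\dots,e_{j-1})$ with $\|D_j\|\le B_j$, the density of $e_j$ is at most
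\[
\kappa_j(e)=(2\pi)^{-M_j/2}\exp\big(-\tfrac12(\|e\|-B_j)_+^2\big).
\]
Write $\mathcal L(\,\cdot\,;\mathcal F)$ for a law restricted to an event $\mathcal F$, without renormalization. We have shown that
\begin{equation}\label{eq:dom}
\mathcal L(\nu_1,\nu_2,x,e_1,\dots,e_t;\mathcal F_t)\le\mathcal L(\nu_1,\nu_2,x)\otimes\bigotimes_{j\le t}\kappa_j(e_j)\,de_j .
\end{equation}

For any $\alpha>0$ we have $(\|e\|-B_j)_+^2\ge\|e\|^2/(1+\alpha)-B_j^2/\alpha$. Hence $1\le\int\kappa_j\le(1+\alpha)^{M_j/2}e^{B_j^2/(2\alpha)}$. Taking $\alpha=s/\eta$ for $j=1$ and $\alpha=B^2$ otherwise gives
\begin{equation}\label{eq:mass}
\log\int\kappa_1\le CM\ell,\qquad\sum_{j\le r}\log\int\kappa_j\le CM\ell+M\log(1+B),
\end{equation}
with $C$ independent of $C_2$.

Since $\E\|D_1\|^2\le Ms$, we have $\Pr(\mathcal F_1^c)\le\eta$. For $t\ge2$, use \eqref{eq:dom} with $t-1$ in place of $t$. Under its right side, fixing $\mu,e_1,\dots,e_{t-1}$ fixes the encoders of phase $t$ and leaves the inputs independent with law $\mu$. Every symbol has magnitude at most $\sqrt{M\rho}$. Hoeffding's inequality, applied to each coordinate of $D_t$, gives
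\[
\Pr(\mathcal F_{t-1}\setminus\mathcal F_t)\le e^{CM\ell}(1+B)^M\cdot2M\exp\Big(-\frac{B^2}{2sM^2}\Big)\le\frac\eta M
\]
for large $C_2$. As $r\le M$, we obtain $\Pr(\mathcal F_r^c)\le2\eta$.

\emph{Step 3: An enlarged transcript.} Start from $\psi_0=1$, which we count as part of phase 1, and add one function $\psi_j$ for each channel use. To do so, take the corresponding coordinate of $\Phi_t$. If it lies in the span of the earlier functions, replace it by the first point indicator outside that span. Subtract a $[\,\cdot\,]$-nearest element of the span, and rescale so that $[\psi_j]=1$. Nearest elements exist because $[\,\cdot\,]$ is continuous and coercive, and we break ties lexicographically. The resulting sequence is normalized, and its span contains all coordinates of the maps $\Phi_t$ used so far.

Let $n_t=1+M_1+\dots+M_t$ and $v_j=\ip{\nu}{\psi_j}$. Define
\[
\Pi_t=(v_0,\dots,v_{n_t-1},e_1,\dots,e_t),
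\]
and let $\Pi_0$ be empty. Each coordinate of $\ip{\mu}{\Phi_t}$ is a known linear combination of the $v_j$, divided by $v_0$. By induction, $\Pi_t$ determines $Y_1,\dots,Y_t$, and hence the functions $\psi_j$ of phase $t+1$. This recursion is defined for all values of $\Pi_t$ with $v_0\ne0$.

Say that an event $\mathcal G$ has \emph{cost at most $k$ at stage $t$} if there is a measure $Q$ of total mass at most $e^k$ such that
\begin{equation}\label{eq:cost}
\mathcal L(\nu_a,\Pi_t;\mathcal G)\le\mathcal L(\nu_a)\otimes Q\qquad\text{for both }a=1\text{ and }a=2 .
\end{equation}
The whole space $\mathcal G_0$ has cost at most $k_0=0$ at stage $0$.

\emph{Step 4: Growth of the cost.} Suppose that $\mathcal G_{t-1}$ has cost at most $k_{t-1}$ at stage $t-1$. Put $U_t=(4M^2e^{k_{t-1}}/\eta)^2$. Let $\mathcal B_t$ be the event that $|\ip{\nu_a}{\psi_j}|\le U_t$ for $a=1,2$ and all $\psi_j$ of phase $t$. These functions are determined by $\Pi_{t-1}$, so \eqref{eq:cost} and \eqref{eq:levy} give
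\begin{equation}\label{eq:box}
\Pr(\mathcal G_{t-1}\setminus\mathcal B_t)\le2(M+1)e^{k_{t-1}}U_t^{-1/2}\le\eta/M .
\end{equation}

For $t=1$, apply Lemma~\ref{lem:typical} to the fixed map $\Psi$ formed by the functions of phase 1. Let $\mathcal G_1=\mathcal B_1\cap\mathcal F_1\cap\mathcal T$, where
\[
\mathcal T=\{g(\Psi\nu_1)\le2\lambda_1,\ g(\Psi\nu_2)\le2\lambda_1,\ g(\Psi\nu/4)>\lambda_0\}.
\]
Since $\Psi\nu/4$ has density $g$, we have $\Pr(\mathcal T^c)\le5\eta$. Given either $\nu_a$, the law of $\Psi\nu$ restricted to $\mathcal T$ has density at most $2\lambda_1$. It is supported on the fixed set $\{v:g(v/4)>\lambda_0\}$, whose volume is at most $4^{n_1}/\lambda_0$. By \eqref{eq:dom} and \eqref{eq:mass}, the event $\mathcal G_1$ therefore has cost at most
\[
k_1=CM\ell .
\]

For $t\ge2$, let $\mathcal G_t=\mathcal G_{t-1}\cap\mathcal B_t\cap\mathcal F_t$. Under the right side of \eqref{eq:dom}, fix $\nu_a$ and $e_1,\dots,e_t$. The $v_j$ are then adaptive measurements of the other half $\nu_{3-a}$, shifted by $\nu_a$. By Lemma~\ref{lem:density}, their joint density is at most $(2n_t)!$. On $\mathcal G_t$, the $v$-coordinates of each phase $j\le t$ lie in $[-2U_j,2U_j]$. So \eqref{eq:cost} holds with $Q$ equal to $(2n_t)!$ times Lebesgue measure on this box, multiplied by the measures $\kappa_j(e_j)\,de_j$. Since $\log(4U_j)\le2k_{j-1}+C\log(2M)$, the bound \eqref{eq:mass} lets us take
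\[
k_t=CM(\ell+\log M)+2\sum_{j=2}^tM_jk_{j-1},
\]
with the same constant $C$ for all $t\ge2$. Thus $k_2\le CM^2\ell$, and $k_t=(1+2M_t)k_{t-1}$ for $t\ge3$.

For $r\ge3$, the inequality of arithmetic and geometric means gives $\prod_{t=3}^r(1+2M_t)\le(9M/r)^{r-2}$. Also $M^2\le3^r(M/r)^2$. Hence, for every $r\ge1$,
\begin{equation}\label{eq:final}
k_r\le\ell\,(CM/r)^r .
\end{equation}

\emph{Step 5: Conclusion.} By Step 2, \eqref{eq:box} and the bound on $\Pr(\mathcal T^c)$, we have $\Pr(\mathcal G_r^c)\le2\eta+\eta+5\eta$. The guess $\hat\xi$ is a function of $\Pi_r$, while $\xi$ is a uniformly distributed function of $\nu_1$. So \eqref{eq:success} and \eqref{eq:cost} yield
\[
2\eta\le\Pr(\hat\xi=\xi,\ \mathcal G_r)\le e^{k_r}/N .
\]
Together with \eqref{eq:final} and $M\ge r$, this gives $\log N\le\ell(CM/r)^r$, which is \eqref{eq:low}. \hfill$\blacksquare$

\end{document}
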